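# Windows of Equivalence for the Matrix Lasso Problem: From One to Exponentially Many at a Sharp RIP Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The positive semidefinite matrix lasso on $n\times n$ matrices agrees with its rank-$r$ Burer–Monteiro factorization exactly when it has a solution of rank at most $r$. We call the maximal intervals of regularization parameters with this property *windows*, and we count them under the restricted isometry property of order $2r+1$ with constant $\delta$. If $\delta\le 1/\sqrt{r+1}$, there is one window, whatever the observations are. For each fixed $r$ and each larger $\delta$, the worst-case number is $2^{\Theta(n)}$, even for noiseless measurements of a rank-$r$ orthogonal projector. For $\delta>1/\sqrt r$ and $n\ge 2r+2$, it lies between $2^{\delta^2nr/2000}$ and $2^{O(nr)}$, so it is $2^{\Theta(nr)}$ for fixed $\delta$. This last lower bound allows the true rank to be slightly smaller than $r$. The operators in our examples are nearly isometric on all symmetric matrices. The results concern exact rank, as opposed to numerical rank.

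## 1 Introduction

In matrix sensing one observes $b=\mathcal A(M^*)+w$. Here $M^*\succeq0$ is an $n\times n$ matrix of rank $r^*$, $\mathcal A$ is a linear map from the symmetric matrices $\mathbb S^n$ to $\mathbb R^s$, and $w$ is noise. The matrix lasso estimates $M^*$ by solving

$$\min_{M\succeq0}\ \tfrac12\|\mathcal A(M)-b\|^2+\lambda\operatorname{tr}M. \tag{1}$$

Its factorization with search rank $r$ (Burer and Monteiro, 2003) is

$$\min_{X\in\mathbb R^{n\times r}}\ \tfrac12\|\mathcal A(XX^T)-b\|^2+\lambda\|X\|_F^2. \tag{2}$$

The two models have the same optimal value exactly on the set

$$\mathcal E_r=\{\lambda>0:\ (1)\text{ has a solution of rank at most }r\}.$$

This set contains every large $\lambda$, where the solution is zero. We call its connected components *windows*.

Yang et al. give conditions under which (1) has a unique solution of rank $r^*$, so that the models are equivalent with $r=r^*$. Their conditions describe an interval of values of $\lambda$. They require a restricted isometry constant of order at most $1/(r^*\kappa^4)$, where $\kappa$ is the condition number of a factor of $M^*$.

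How far does the picture of one interval of good parameters extend? It underlies the practice of raising $\lambda$ until the rank is small enough, and the rank is commonly assumed to descend like a staircase (see Grussler et al., 2018). This paper finds the exact restricted isometry constant up to which a single window is guaranteed. Immediately beyond that constant, there can be exponentially many.

### 1.1 Related work

**Definition 1** (Recht et al., 2010). The operator $\mathcal A$ has the $(k,\delta)$-restricted isometry property (RIP) if $\big|\|\mathcal A(M)\|^2-\|M\|_F^2\big|\le\delta\|M\|_F^2$ for all $M\in\mathbb S^n$ of rank at most $k$. If this holds for all $M\in\mathbb S^n$, we call $\mathcal A$ a *$\delta$-isometry*.

#### 1.1.1 Rank and error of the solution

Bach (2008) studied asymptotic rank consistency. For the lasso without the semidefinite constraint, McRae (2024) showed that the solution has rank at most $(1+25\rho^2)r^*$ under $(2r^*,\delta)$-RIP, provided $\rho=\delta+\|\mathcal A^*(w)\|_2/\lambda\le1/16$. Thus $\delta\lesssim1/\sqrt{r^*}$ already gives rank at most $r^*$ once $\lambda$ is far enough above the noise.

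For the estimation error, the sharp threshold at order $2r^*$ is $1/\sqrt2$ (Cai and Zhang, 2014; Zhang, 2026). McRae and Zhang (2026) give sharp conditions under which second-order critical points of the factorized model solve the convex model, assuming that the latter has a low-rank solution. We study the set of $\lambda$ on which that assumption holds.

#### 1.1.2 Regularization paths

The vector lasso in $n$ variables can have $(3^n+1)/2$ linear pieces (Mairal and Yu, 2012). The designs in that construction are badly conditioned. In one-parameter semidefinite programming, the number of points where the rank changes is finite (Hauenstein et al., 2022), and Nie et al. (2010) computed the algebraic degree of generic semidefinite programs. These works do not count rank changes under RIP.

### 1.2 Motivation: Insights from the vector lasso

When the vector lasso has unique solutions, each sign pattern occurs on an interval of $\lambda$ (Mairal and Yu, 2012). The set on which the solution has at most $r$ nonzero entries therefore has at most $(2n+1)^r$ components. For fixed $r$, this is polynomial in $n$.

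A matrix of fixed rank has more freedom, because its range can rotate. We show that an arbitrarily small perturbation of the identity operator can make this rotation oscillate exponentially often. The RIP constant decides whether the oscillation can be passed on to the rank.

### 1.3 Our contributions

Let $N(n,r,\delta)$ be the largest number of windows, over all operators with $(2r+1,\delta)$-RIP and all observations $b$.

1. We prove that $N(n,r,\delta)=1$ for $\delta\le1/\sqrt{r+1}$, with no assumption on the ground truth or the noise.
2. For every larger $\delta$ and $n\ge3(r+1)$, we construct noiseless instances with $r^*=r$ and $\kappa=1$ that have more than $3^{\lfloor n/(r+1)\rfloor-3}$ windows.
3. For fixed $\delta$, we prove $\log N(n,r,\delta)=\Theta(nr)$ whenever $r>\delta^{-2}$ and $n\ge2r+2$. The upper bound holds for every operator. In this range, RIP therefore does not reduce the order of the exponent.

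**Table 1:** Results on the parameters $\lambda$ that give a low-rank solution.

| Reference | RIP assumption | Conclusion |
|---|---|---|
| Yang et al. | order $2r^*$, $\delta\lesssim1/(r^*\kappa^4)$ | rank $r^*$ on an interval, for small noise |
| McRae (2024) | order $2r^*$, $\delta\lesssim1/\sqrt{r^*}$ | rank at most $r^*$ far enough above the noise |
| This work | order $2r+1$, $\delta\le1/\sqrt{r+1}$ | one window for every $b$ |
| This work | order $2r+1$, $\delta>1/\sqrt{r+1}$ | worst case $2^{\Theta(n)}$ windows for fixed $r$ |
| This work | order $2r+1$, fixed $\delta>1/\sqrt r$ | worst case $2^{\Theta(nr)}$ windows for $n\ge2r+2$ |

**Notations.** Throughout, $0<\delta<1$, and $J$ is a compact interval with nonempty interior. We write $\mathcal I$ for the identity operator on symmetric matrices. Norms of such operators are induced by the Frobenius norm. The symbol $\oplus$ denotes a block diagonal sum. For symmetric $C$, put $|C|=(C^2)^{1/2}$ and $C_\pm=(|C|\pm C)/2$. The Chebyshev polynomial of degree $j$ is $T_j$.

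## 2 Main results

We begin with the positive result.

**Theorem 1.** *Suppose that $\mathcal A$ has the $(2r+1,\delta)$-RIP with $\delta\le1/\sqrt{r+1}$, and let $b$ be arbitrary. If $\lambda\in\mathcal E_r$ and $\mu>\lambda$, then $\mu\in\mathcal E_r$.*

For a $\delta$-isometry, (1) has a unique solution $M_\lambda$. We say that *the rank oscillates $L$ times in $J$* if there are $\lambda_0<\dots<\lambda_{2L}$ in $J$ such that $M_{\lambda_i}$ has rank $r$ for even $i$ and rank $r+1$ for odd $i$. There are then at least $L+1$ windows.

**Theorem 2.** *Let $J\subset(0,1/2)$, and suppose that one of the following holds:*

*(a) $\delta>1/\sqrt{r+1}$ and $d:=\lfloor n/(r+1)\rfloor\ge3$;*

*(b) $\delta>1/\sqrt r$ and $d:=n-r\ge3$.*

*Then there are a $\delta$-isometry $\mathcal A$ and an orthogonal projector $M^*$ of rank $r$ such that, for $b=\mathcal A(M^*)$, the rank oscillates $3^{d-3}$ times in $J$.*

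With slight over-parameterization, the exponent becomes proportional to the number of variables in (2).

**Theorem 3.** *Let $J\subset(0,1/2)$, $n\ge2r$ and $k:=\lfloor\delta^2r/100\rfloor\ge1$. There are a $\delta$-isometry $\mathcal A$ and an orthogonal projector $M^*$ of rank $r-6k$ such that, for $b=\mathcal A(M^*)$, the rank oscillates at least $2^{\delta^2nr/2000}$ times in $J$.*

**Theorem 4.** *For every $\mathcal A$ and $b$, the set $\mathcal E_r$ has at most $9^{n(r+1)+2}$ windows.*

**Corollary 1.** *If $\delta>1/\sqrt r$ and $n\ge2r+2$, then*

$$2^{\delta^2nr/2000}\le N(n,r,\delta)\le9^{n(r+1)+2}.$$

**Remark 1.** The instances of Theorem 2 have $w=0$ and $\kappa=1$. When $J$ is close to zero, they satisfy the signal-strength and noise condition (11) of Yang et al. on all of $J$. Hence the other condition of that paper, (12), cannot be weakened to admit all operators with a given $\delta>1/\sqrt{r^*+1}$.

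**Remark 2.** For fixed $\delta$ and $r=\lfloor n/2\rfloor$, Theorem 3 gives $2^{\Omega(n^2)}$ rank changes. Thus a matrix lasso whose Hessian has condition number $1.01$ can have a far longer path than any vector lasso in $n$ variables.

**Remark 3.** The additional eigenvalue in our examples is extremely small. We claim nothing about rank up to a numerical tolerance, or about random operators.

## 3 On the windows of equivalence

For a convex quadratic objective on the semidefinite cone, call the gradient $S$ at $M$ the *slack*. In model (1) it equals $\mathcal A^*(\mathcal A(M)-b)+\lambda I$. A matrix $M\succeq0$ is optimal if and only if

$$S\succeq0,\qquad\langle S,M\rangle=0. \tag{3}$$

In that case $SM=0$, so $\operatorname{rank}M\le\dim\ker S$.

If the Hessian is positive definite, the minimizer and its slack depend continuously on the Hessian and the linear term. This continuity is uniform on compact sets. In particular, lower bounds on their ranks that hold throughout $J$ survive all sufficiently small perturbations.

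The first lemma is Theorem 1 for $\delta$-isometries. See Appendix A.1 for the proof.

**Lemma 1.** *Let $\mathcal A$ be a $\delta$-isometry with $\delta\le1/\sqrt{r+1}$. If $\operatorname{rank}M_\lambda\le r$ and $\mu>\lambda$, then $\operatorname{rank}M_\mu\le r$.*

All of our examples are noiseless. With $\mathcal H=\mathcal A^*\mathcal A$ and $E=M-M^*$, model (1) becomes

$$\min_{M\succeq0}\ \tfrac12\langle E,\mathcal HE\rangle+\lambda\operatorname{tr}M. \tag{4}$$

Every self-adjoint $\mathcal H$ with $\|\mathcal H-\mathcal I\|\le\delta$ arises from a $\delta$-isometry, namely $\mathcal H^{1/2}$ written in an orthonormal basis. It therefore suffices to specify a quadratic form. We write $E_\lambda=M_\lambda-M^*$, and $S_\lambda$ for the slack at $M_\lambda$.

When we specify a form only on certain diagonal blocks, all other entries contribute their squares. Unused coordinates then have solution $0$ and slack $\lambda I$. For block diagonal $M^*$ and $M$, condition (3) can be checked block by block.

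The next lemma converts the sign of a linear functional into a rank. It is proved in Appendix A.2.

**Lemma 2.** *Split $\mathbb R^n$ into two coordinate blocks, and let $E',E''$ be the diagonal blocks of $E$. Suppose that $M^*$ is supported on the first block, $\|\mathcal H-\mathcal I\|<\delta$, and $\langle E,\mathcal HE\rangle$ is unchanged when the off-diagonal blocks change sign. Suppose that for all $\lambda\in J$,*

$$M_\lambda=M'_\lambda\oplus0,\qquad S_\lambda=S'_\lambda\oplus S''_\lambda,\qquad\operatorname{rank}M'_\lambda=\dim\ker S'_\lambda=r,\qquad\dim\ker S''_\lambda=1.$$

*Let $\ell$ be a linear functional, and add $\eta\,\ell(E')\operatorname{tr}E''$ to the objective. For small $\eta>0$, the result is a noiseless instance with a $\delta$-isometry. Its solution at $\lambda\in J$ has rank $r$ if $\ell(E'_\lambda)\ge0$ and rank $r+1$ otherwise, where $E'_\lambda$ refers to the original instance.*

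## 4 Oscillating solutions near the ground truth

We now construct the functionals to which Lemma 2 will be applied. A function $\varphi$ *has $L$ oscillations in $J$* if $(-1)^i\varphi(\lambda_i)>0$ for some $\lambda_0<\dots<\lambda_{2L}$ in $J$.

The first construction adds one coordinate at a time and triples the number of sign changes at each step. This inductive pattern follows Mairal and Yu (2012), although here the operator stays near the identity and the rank stays equal to one. The proof is in Appendix A.3.

**Lemma 3.** *Let $J=[\lambda_-,\lambda_+]\subset(0,1)$, $d\ge2$, $\varepsilon\in(0,1)$ and $M^*=e_1e_1^T\in\mathbb S^d$. There are a self-adjoint $\mathcal H$ with $\|\mathcal H-\mathcal I\|<\varepsilon$ and a linear functional $\ell$ such that $\operatorname{rank}M_\lambda=\dim\ker S_\lambda=1$ throughout $J$, and:*

*(a) if $d=2$, then $\ell(E_{\lambda_-})>0>\ell(E_{\lambda_+})$;*

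*(b) if $d\ge3$, then $\ell(E_\lambda)$ has $3^{d-3}$ oscillations in $J$.*

To reach the exponent $nr$, we make the solution evaluate a Chebyshev polynomial by repeated squaring. Semidefinite programs are known to evaluate arithmetic circuits (Tarasov and Vyalyi, 2008). Our task is to fit order $nr$ squarings into rank $r$ while keeping the Hessian near the identity.

The following lemma realizes a fixed-point equation, whose linear part need not be self-adjoint, as a least-squares problem. The proof is in Appendix A.4.

**Lemma 4.** *Let $\mathcal L$ be a linear operator on $\mathbb S^p$ with $\|\mathcal L\|\le1/3$, and put $\Theta=\big((\mathcal I+\mathcal L)(\mathcal I+\mathcal L^*)\big)^{-1}$. Suppose that*

$$C=G+\mathcal L|C|,\qquad\mathcal L^*|C|=0.$$

*Then $C_+$ is the unique minimizer of $\frac12\langle Z,(2\Theta-\mathcal I)Z\rangle-\langle\Theta G,Z\rangle$ over $Z\succeq0$, and its slack is $C_-$.*

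Next we obtain many scalar squarings from one matrix product. Suppressing unwanted terms by weights is the idea of Strassen's (1987) degeneration of matrix multiplication. Our weights must also follow the order of the computation, so that no step amplifies its input. The proof is in Appendix A.5.

**Lemma 5.** *Fix $h,k\ge1$ and put $q=hk$. Write $Y=\binom UV$ with $U\in\mathbb R^{h\times k}$ and $V\in\mathbb R^{(h+k)\times k}$. There is a linear map $\Lambda$ with the following property. For all small $\theta>0$, there are $Y_0,Y_1$, a number $\tau>0$, and matrices $Y=Y(t)$ for $t\in[-1,1]$ such that*

$$Y=Y_0+tY_1+\theta\Lambda(UV^T), \tag{5}$$

$$\big|2\tau^{-2}(UV^T)_{h,h+k}-1-T_{2^q}(t)\big|\le1/7. \tag{6}$$

*All entries of $Y_0$, $Y_1$ and $Y(t)$ are at most $2\theta$ in absolute value.*

The matrix absolute value readily supplies $(I+YY^T)^{1/2}$. However, its higher-order terms would overwhelm the later variables of Lemma 5, so we need $YY^T$ exactly. We obtain it by appending rows to a multiple of $Y$ that make the columns orthogonal and of equal length. The square root is then an affine function of the Gram matrix. Appendix A.6 shows that the appended rows can themselves be computed with small coefficients, which gives the following result.

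**Proposition 1.** *Let $h,k\ge1$, $q=hk$, $p=4h+13k$ and $\zeta\in(0,1)$. There are a self-adjoint $\mathcal H$ on $\mathbb S^p$, matrices $K,K'\in\mathbb S^p$ and a linear functional $\ell$ with*

$$\|\mathcal H-\mathcal I\|\le\zeta,\qquad\|K'\|_F\le\zeta,\qquad\|K+I\|_F^2\le17k,$$

*such that the following holds for every $t\in[-1,1]$. The minimizer $Z(t)$ of $\frac12\langle Z,\mathcal HZ\rangle-\langle K+tK',Z\rangle$ over $Z\succeq0$ has rank $6k$, its slack has a kernel of dimension $6k$, and*

$$\|Z(t)\|_F^2\le3k,\qquad|\ell(Z(t))-T_{2^q}(t)|\le1/7.$$

## 5 Proof of main results

*Proof of Theorem 1.* Let $M$ solve (1) at $\lambda$ and have rank at most $r$. Let $\hat M=XX^T$, where $X$ solves (2) at $\mu$, and let $S$ be the slack of $\hat M$ at $\mu$.

Fix $v\in\mathbb R^n$. Let $\mathcal V$ be spanned by $v$ and the ranges of $M$ and $\hat M$. Since $\dim\mathcal V\le2r+1$, the operator $\mathcal A$ is a $\delta$-isometry on symmetric matrices with range in $\mathcal V$.

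Restrict (1) to these matrices. Its solution at $\lambda$ is $M$, so by Lemma 1 its solution at $\mu$ has rank at most $r$. That solution must be $\hat M$. Optimality in the directions $vv^T$ and $\pm\hat M$ gives $v^TSv\ge0$ and $\langle S,\hat M\rangle=0$. As $v$ is arbitrary, (3) holds for the unrestricted problem. ∎

*Proof of Theorem 2.* (a) In $\mathbb R^{r+1}$, let $u=r^{-1/2}(1,\dots,1,0)^T$ and $v=e_{r+1}$. Put $\alpha=r/(r+1)$ and

$$\Omega=I+\frac{vv^T-uu^T}{r+1}+\frac{\sqrt r\,(uv^T+vu^T)}{r+1}.$$

A calculation in the plane spanned by $u$ and $v$ gives

$$\|\Omega-I\|_2=\frac1{\sqrt{r+1}},\qquad\Omega(1,\dots,1,0)^T=\alpha(1,\dots,1,1)^T. \tag{7}$$

The same kind of tie underlies the threshold $1/\sqrt{r+1}$ for orthogonal matching pursuit (Mo, 2015).

Apply Lemma 3(b) on $J/\alpha\subset(0,1)$. Denote its operator, solution, error and slack by $\mathcal H^0,M^0,E^0,S^0$. Take $r+1$ diagonal blocks $E_1,\dots,E_{r+1}$ of size $d$. Let $M^*$ equal $e_1e_1^T$ in each of the first $r$ blocks and zero elsewhere, and set

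$$\langle E,\mathcal HE\rangle=\sum_{i,j}\Omega_{ij}\langle E_i,\mathcal H^0E_j\rangle.$$

For small $\varepsilon$, (7) gives $\|\mathcal H-\mathcal I\|<\delta$.

Consider the matrix with $M^0_{\lambda/\alpha}$ in the first $r$ blocks and zero elsewhere. By (7), its slack in each of the $r+1$ blocks is

$$\alpha\mathcal H^0E^0_{\lambda/\alpha}+\lambda I=\alpha S^0_{\lambda/\alpha}.$$

It is therefore optimal, and each of these slack blocks has a one-dimensional kernel. Apply Lemma 2 with $E''=E_{r+1}$ and with the functional of Lemma 3 acting on $E_1$. This gives $3^{d-3}$ oscillations of the rank.

(b) Here $r\ge2$. On the first $r$ coordinates, use the form from (a) with $r-1$ in place of $r$, blocks of size one, and $\mathcal H^0=\mathcal I$. Its distance from the identity is $1/\sqrt r<\delta$. For $\lambda\in J$, the solution has $r-1$ positive diagonal entries, its last entry is zero, and its slack is zero.

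On the remaining $d=n-r$ coordinates, place an uncoupled instance from Lemma 3(b) with $\varepsilon<\delta$. Apply Lemma 2 with coordinate $r$ as the second block and with the functional of Lemma 3. ∎

*Proof of Theorem 3.* Put $r_0=r-6k-1$, $h=\lfloor n/9\rfloor$, $q=hk$ and $p=4h+13k$. Since $1\le k\le r/100$ and $n\ge2r\ge200$, we have

$$r_0\ge0.93r,\qquad r_0+2+p+1\le1.09r+4n/9\le n.$$

Also $h-1\ge n/10$ and $k\ge\delta^2r/200$, so

$$q-1\ge(h-1)k\ge\delta^2nr/2000. \tag{8}$$

*Step 1: the instance.* Take $\mathcal H_1,\ell_1$ from Lemma 3(a) with $\varepsilon\le\delta/8$. Scale $\ell_1$ so that $\ell_1(E_\lambda)/\lambda$ exceeds $1$ at the left endpoint of $J$ and is below $-1$ at the right endpoint. Then take $\mathcal H_2,K,K',\ell$ from Proposition 1, with $\zeta$ small.

Use diagonal blocks $M_0,M_1,Z,z$ of sizes $r_0,2,p,1$. Let $M^*=I_{r_0}\oplus e_1e_1^T\oplus0$, which has rank $r-6k$. The corresponding blocks of $E$ are $E_0,E_1,Z,z$. With $\beta=\langle K+I,Z\rangle+z$, set

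$$\langle E,\mathcal HE\rangle=\Big\|E_0+\frac\beta{r_0}I\Big\|_F^2+\langle E_1,\mathcal H_1E_1\rangle+\langle Z,\mathcal H_2Z\rangle+z^2-2\ell_1(E_1)\langle K',Z\rangle.$$

Let $\nu=\sqrt{18k/r_0}$, so that $\nu<\delta/2$. By the Cauchy–Schwarz inequality, $\beta^2/r_0\le\nu^2(\|Z\|_F^2+z^2)$. The first term therefore differs from $\|E_0\|_F^2$ by at most $(\nu+\nu^2)\|E\|_F^2$. Hence, for small $\zeta$,

$$\|\mathcal H-\mathcal I\|\le3\delta/4+\delta/8+O(\zeta)<\delta.$$

*Step 2: its solution.* Minimize over block diagonal matrices, dropping the constraint $M_0\succeq0$ for the moment. Substitute $\tilde E_0=E_0+\beta I/r_0$. Up to a constant, the objective becomes

$$\begin{aligned}&\Big[\tfrac12\|\tilde E_0\|_F^2+\lambda\operatorname{tr}\tilde E_0\Big]+\tfrac12z^2+\Big[\tfrac12\langle E_1,\mathcal H_1E_1\rangle+\lambda\operatorname{tr}M_1\Big]\\&\qquad+\Big[\tfrac12\langle Z,\mathcal H_2Z\rangle-\langle\lambda K+\ell_1(E_1)K',Z\rangle\Big].\end{aligned}$$

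The minimizer has $\tilde E_0=-\lambda I$ and $z=0$, and the slack vanishes on both of these blocks.

When $K'=0$, the block $M_1$ solves the problem of Lemma 3(a). The remaining data range over a compact set. So, for small $\zeta$, the block $M_1$ and its slack both have rank one throughout $J$. Moreover, the continuous function $t(\lambda)=\ell_1(E_1)/\lambda$ starts above $1$ and ends below $-1$. Choose a subinterval $J'$ on which it runs from $1$ to $-1$ without leaving $[-1,1]$.

For $\lambda\in J'$, optimality in $Z$ gives $Z=\lambda Z(t(\lambda))$. Thus $|\beta|\le\sqrt{51}\,k\lambda\le r_0\lambda$, and

$$M_0=(1-\lambda-\beta/r_0)I\succeq(1-2\lambda)I\succ0.$$

The dropped constraint holds, so we have found the solution of (4). Its rank is $r_0+1+6k=r$. The slack has a kernel of dimension $r$ outside the coordinate $z$, and it vanishes on that coordinate.

*Step 3: the oscillations.* As $\lambda$ crosses $J'$, the intermediate value theorem lets us visit the $2^q+1$ extremal points of $T_{2^q}$ in order. By Proposition 1, $\ell(Z)$ has $2^{q-1}$ oscillations. Lemma 2 on $J'$ with $E''=z$, together with (8), completes the proof. ∎

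*Proof of Theorem 4.* Let $f_j(X,\lambda)$ be the objective of (2) with $j$ columns, and let $g_j(\lambda)$ be its minimum. Each $g_j$ is concave, hence continuous, on $(0,\infty)$. We first note that

$$\mathcal E_r=\{\lambda>0:g_r(\lambda)=g_{r+1}(\lambda)\}. \tag{9}$$

This is the rank-deficiency argument of Burer and Monteiro (2003). If the two values agree, a minimizer $M$ of rank at most $r$ cannot be improved in any direction $vv^T$ or $\pm M$, so it satisfies (3). The converse is immediate.

For $j\in\{r,r+1\}$, consider the complex variety

$$\{(X,\lambda,y):\nabla_Xf_j=0,\ y=f_j\}.$$

It is defined by $nj$ equations of degree at most three and one of degree at most four. We use two facts from Heintz (1983). The sum of the degrees of the irreducible components is at most the product of the degrees of the equations. Also, this sum does not increase on passing to the closure of a linear image.

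A complex polynomial has finitely many critical values, so the projection to the $(\lambda,y)$-plane has dimension at most one. Consequently, the graphs of $g_r$ and $g_{r+1}$ lie in the zero set of a nonzero squarefree polynomial $P(\lambda,y)$ of degree

$$D\le4\big(3^{nr}+3^{n(r+1)}\big)\le3^{n(r+1)+2}.$$

The resultant of $P$ and $\partial_yP$ with respect to $y$ is a nonzero polynomial in $\lambda$ of degree at most $D(D-1)$.

At a positive boundary point of $\mathcal E_r$, two distinct roots of $P(\lambda,\cdot)$ merge, by (9). So $P$ and $\partial_yP$ have a common zero there, and the resultant vanishes. Every window except the last has such a boundary point as its right endpoint. There are therefore at most $D(D-1)+1\le D^2$ windows. ∎

*Proof of Corollary 1.* The upper bound is Theorem 4. If $\delta^2r\ge100$, the lower bound is Theorem 3. Otherwise apply Theorem 2(b). Since $r\ge2$ and $n\ge6$, its exponent satisfies $n-r-3\ge n/2-2\ge n/20\ge\delta^2nr/2000$. ∎

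## 6 Conclusion

Under RIP of order $2r+1$, the constant $1/\sqrt{r+1}$ is the exact limit up to which the convex and factorized models are guaranteed to agree on a single interval. Above it, the number of windows can be exponential in the dimension. For fixed $\delta$, $r>\delta^{-2}$ and $n\ge2r+2$, the exponent has the same order $nr$ as for arbitrary operators.

Two questions remain open here. The first is whether the factor $\delta^2$ in Corollary 1 is necessary. The second is whether the exponent $nr$ can be reached when $M^*$ is a projector of rank exactly $r$.

## References

Bach, F. R. (2008). Consistency of trace norm minimization. *Journal of Machine Learning Research*, 9:1019–1048.

Burer, S. and Monteiro, R. D. C. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95(2):329–357.

Cai, T. T. and Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, 60(1):122–132.

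Grussler, C., Rantzer, A., and Giselsson, P. (2018). Low-rank optimization with convex constraints. *IEEE Transactions on Automatic Control*. arXiv:1606.01793.

Hauenstein, J. D., Mohammad-Nezhad, A., Tang, T., and Terlaky, T. (2022). On computing the nonlinearity interval in parametric semidefinite optimization. *Mathematics of Operations Research*. arXiv:1908.10499.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24(3):239–277.

Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. In *International Conference on Machine Learning*. arXiv:1205.0079.

McRae, A. D. (2024). Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828.

McRae, A. D. and Zhang, R. Y. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

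Mo, Q. (2015). A sharp restricted isometry constant bound of orthogonal matching pursuit. arXiv:1501.01708.

Nie, J., Ranestad, K., and Sturmfels, B. (2010). The algebraic degree of semidefinite programming. *Mathematical Programming*, 122(2):379–405.

Recht, B., Fazel, M., and Parrilo, P. A. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3):471–501.

Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376:406–443.

Tarasov, S. P. and Vyalyi, M. N. (2008). Semidefinite programming and arithmetic circuit evaluation. *Discrete Applied Mathematics*, 156(11):2070–2078.

Yang, J., Song, X., Shen, C., and Ma, Z. Recovery guarantees of the matrix lasso problem: On equivalence of convex and non-convex formulations. Preprint.

Zhang, R. Y. (2026). Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.

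## A Technical Appendices

### A.1 Proof of Lemma 1

Suppose that $\operatorname{rank}M_\mu\ge r+1$. Put $D=M_\lambda-M_\mu$, $\Delta=\mu-\lambda$ and $\mathcal H=\mathcal A^*\mathcal A$. Subtracting the slacks gives

$$\mathcal HD=\Delta I+S_\lambda-S_\mu.$$

Since $D\preceq M_\lambda$, the matrix $D$ has at most $r$ positive eigenvalues. It also has a negative eigenvalue, since otherwise $0\preceq M_\mu\preceq M_\lambda$. Hence $\operatorname{tr}D<\sqrt r\|D\|_F$, and (3) gives

$$\langle D,\mathcal HD\rangle=\Delta\operatorname{tr}D-\langle M_\lambda,S_\mu\rangle-\langle M_\mu,S_\lambda\rangle<\Delta\sqrt r\,\|D\|_F. \tag{10}$$

Let $Q$ be the orthogonal projector onto the range of $M_\mu$. Then $S_\mu Q=0$, so $\langle Q,\mathcal HD\rangle\ge\Delta\operatorname{rank}Q$. It follows that $\|\mathcal HD\|_F\ge\Delta\sqrt{r+1}$.

Expanding $\|\mathcal HD-D\|_F^2\le\delta^2\|D\|_F^2$ now gives

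$$\langle D,\mathcal HD\rangle\ge\tfrac12\|\mathcal HD\|_F^2+\tfrac12(1-\delta^2)\|D\|_F^2\ge\sqrt{1-\delta^2}\,\|\mathcal HD\|_F\|D\|_F\ge\Delta\sqrt r\,\|D\|_F.$$

This contradicts (10). ∎

### A.2 Proof of Lemma 2

The added term is a quadratic form in $E$. So the instance remains noiseless, and it has a $\delta$-isometry for small $\eta$. At the old solution, the new slack is

$$S'_\lambda\oplus\big(S''_\lambda+\eta\,\ell(E'_\lambda)I\big).$$

Since $S''_\lambda$ is positive semidefinite and singular, the old solution remains optimal exactly when $\ell(E'_\lambda)\ge0$.

Suppose that $\ell(E'_\lambda)<0$. The new solution is block diagonal, by uniqueness and the sign symmetry. Its second block is nonzero. Indeed, the two objectives agree on matrices whose second block vanishes, and the old solution is their unique minimizer there.

For small $\eta$, uniformly on $J$, the first block has rank at least $r$ and the slack has a kernel of dimension at most $r+1$. The new solution therefore has rank exactly $r+1$. ∎

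### A.3 Proof of Lemma 3

Call $\mathcal H$ *regular* if $\|\mathcal H-\mathcal I\|<\varepsilon$ and, throughout $J$, we have $M_\lambda=xx^T$ with $0<x_1<1$ and $\dim\ker S_\lambda=1$. Then $x$ is continuous in $\lambda$. Regularity survives small perturbations, by continuity and (3). In dimension one the identity is regular, with $x_1^2=1-\lambda$.

*The extension step.* Let $\mathcal H$ be regular on $\mathbb S^d$. Given $a\in\mathbb R^d$ and a linear functional $\ell$ on $\mathbb S^d$, define a form on $\mathbb S^{d+1}$ by

$$\langle E,\mathcal H_\eta E\rangle=\langle E',\mathcal HE'\rangle+2\|u\|^2+z^2-4\eta\,\ell(E')\,a^Tu,\qquad E=\begin{pmatrix}E'&u\\u^T&z\end{pmatrix}.$$

For $\eta=0$, the solution is $xx^T\oplus0$, with slack $S_\lambda\oplus\lambda$. Thus $\mathcal H_\eta$ is regular for small $\eta>0$.

Write the factor of its solution as $(x',y)$. The last row of the slack is $\big((yx'-\eta\ell(E')a)^T,\ y^2+\lambda\big)$. This row annihilates $(x',y)$, so

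$$y\,\big(\|x'\|^2+y^2+\lambda\big)=\eta\,\ell(E')\,a^Tx'. \tag{11}$$

Fix finitely many $\lambda$ at which the old quantity $\ell(E_\lambda)a^Tx$ is nonzero. By (11), the new coordinate has the same signs at these points once $\eta$ is small.

*Dimension two.* Extend the one-dimensional identity with $a=1$ and $\ell(E')=-E_{11}$. Then (11) gives

$$\frac{E_{12}}{-E_{11}}=\frac{\eta\,x_1^2}{\|x\|^2+\lambda}=\eta\,\big(1-\lambda+o(1)\big)\qquad(\eta\to0).$$

For small $\eta$, this ratio is larger at $\lambda_-$ than at $\lambda_+$. Choose $c$ strictly between the two values. The functional $E_{12}+cE_{11}$ proves (a).

*Higher dimensions.* Extend with the functional from (a) and $a=e_1$. Then $x_3$ has opposite signs at the endpoints of $J$.

Inductively, suppose that $x_d$ has alternating nonzero signs at $L+1$ points, where $L=3^{d-3}$. Put $\varrho=x_d/\sqrt{1-x_1^2}$, and choose $c>0$ smaller than $|\varrho|$ at all these points. Define $\ell_d(E)=E_{dd}+c^2E_{11}$, so that

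$$\ell_d(E_\lambda)=(1-x_1^2)(\varrho^2-c^2).$$

This is positive at the $L+1$ points and negative at a zero of $\varrho$ between each consecutive pair. That proves (b) in dimension $d$.

Between consecutive points, $\varrho$ passes from below $-c$ through $-c/2$ and $c/2$ to above $c$, or in the reverse order. Hence $\ell_d(E_\lambda)x_d$ has alternating signs at $3L+1$ points. Extending with $\ell=\ell_d$ and $a=e_d$ transfers these signs to $x_{d+1}$, which completes the induction. ∎

### A.4 Proof of Lemma 4

Since $\Theta\succeq\frac9{16}\mathcal I$, the Hessian $2\Theta-\mathcal I$ is positive definite. The hypotheses give

$$2C_+-G=|C|+\mathcal L|C|=(\mathcal I+\mathcal L)(\mathcal I+\mathcal L^*)|C|.$$

The slack at $C_+$ is therefore $\Theta(2C_+-G)-C_+=|C|-C_+=C_-$, and (3) holds. ∎

### A.5 Proof of Lemma 5

Number the pairs $(i,j)\in\{1,\dots,h\}\times\{1,\dots,k\}$ by $l=(i-1)k+j$. Let $B_l$ have ones at position $(i,j)$ of $U$ and position $(i+j,j)$ of $V$, and zeros elsewhere. Put $\tau_1=\theta<1$ and $\tau_{l+1}=\theta\tau_l^2$. For $x\in[-2,2]^q$, define

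$$Y=\sum_l\tau_lx_lB_l,\qquad\pi_l(x)=\tau_l^{-2}(UV^T)_{i,i+j}=\tau_l^{-2}\sum_{j'}U_{ij'}V_{i+j,j'}.$$

The term $j'=j$ contributes $x_l^2$. Every other nonzero term contains a variable of index greater than $l$:

- If $j'>j$, then $U_{ij'}$ belongs to the later pair $(i,j')$.
- If $j'<j$, then $V_{i+j,j'}$ is zero or belongs to the later pair $(i+j-j',j')$.

Consequently,

$$|\pi_l(x)-x_l^2|\le4k\tau_{l+1}/\tau_l^2=4k\theta.$$

Put $\rho_l=7^{l-q-2}$, and assume $8k\theta\le\rho_1$. For $t\in[-1,1]$, consider the box

$$\{x:\ |x_l-T_{2^{l-1}}(t)|\le\rho_l\text{ for all }l\}\subset[-2,2]^q.$$

Since $T_{2^l}=2T_{2^{l-1}}^2-1$, every point of this box satisfies

$$|2\pi_l(x)-1-T_{2^l}(t)|\le6\rho_l+8k\theta\le\rho_{l+1}\qquad(1\le l\le q). \tag{12}$$

The map $x\mapsto(t,\,2\pi_1(x)-1,\dots,2\pi_{q-1}(x)-1)$ thus sends the box into itself. By Brouwer's theorem it has a fixed point, which defines $Y(t)$.

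At the fixed point, $\tau_{l+1}x_{l+1}=2\theta(UV^T)_{i,i+j}-\tau_{l+1}$ for $l<q$. This is (5) with

$$Y_0=-\sum_{l\ge2}\tau_lB_l,\qquad Y_1=\theta B_1,\qquad\Lambda(W)=2\sum_{l<q}W_{i,i+j}B_{l+1}.$$

Finally, (6) is the case $l=q$ of (12), with $\tau=\tau_q$. ∎

### A.6 Proof of Proposition 1

The dimensions are fixed throughout, and $\varepsilon>0$ tends to zero. Take $Y=Y(t)$ from Lemma 5 with $\theta=\varepsilon^{11}$. It has $m=2h+k$ rows. Put $R=(I+Y^TY)^{1/2}$, which tends to $I_k$ uniformly in $t$.

*Step 1: two identities.* For a matrix $W$ with $k$ columns, define

$$B(W)=\begin{pmatrix}I_k&W^T\\W&-I\end{pmatrix},\qquad\text{so that}\qquad|B(W)|=(I+W^TW)^{1/2}\oplus(I+WW^T)^{1/2}. \tag{13}$$

This matrix is invertible and has exactly $k$ positive eigenvalues.

For $P\in\mathbb S^k$ near the identity, put $\mathsf s=\mathsf s(P)=\varepsilon P^{-1}$ and $\mathsf c=\mathsf c(P)=(I-\mathsf s^2)^{1/2}$. Define

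$$\Gamma(P)=\tfrac12I+\begin{pmatrix}P-\varepsilon\mathsf s&\varepsilon\mathsf c\\\varepsilon\mathsf c&\varepsilon\mathsf s-P\end{pmatrix},\qquad O=\begin{pmatrix}\mathsf c&\mathsf s\\\mathsf s&-\mathsf c\end{pmatrix},\qquad\hat P=P\mathsf c\oplus P\mathsf c.$$

Then $\Gamma(P)=\frac12I+\hat PO$, where $O^2=I$ and $O$ commutes with $\hat P$. Hence $\Gamma(P)^2=(\hat P+\frac12O)^2$. Since $\hat P\succ\frac12I$ for small $\varepsilon$, the matrix $\Gamma(P)$ is invertible and

$$|\Gamma(P)|=\hat P+\tfrac12O. \tag{14}$$

In particular, $\mathsf c$ is the difference of the diagonal blocks of $|\Gamma(P)|$, and $\mathsf s$ is the sum of its off-diagonal blocks.

*Step 2: the matrix $C$.* Set

$$F=\begin{pmatrix}\varepsilon^5Y\\\varepsilon^4\mathsf c(R^{-1})\end{pmatrix},\qquad C_1=B(Y),\quad C_2=\varepsilon\Gamma(R),\quad C_3=\varepsilon^3\Gamma(R^{-1}),\quad C_4=B(F),$$

$$C=C_1\oplus C_2\oplus(-C_2)\oplus C_3\oplus(-C_3)\oplus C_4.$$

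The size of $C$ is $2m+11k=p$. It is invertible and has $k+2k+2k+k=6k$ positive eigenvalues.

Since $\mathsf c(R^{-1})^2=I-\varepsilon^2(I+Y^TY)$, we have

$$F^TF=(\varepsilon^8-\varepsilon^{10})I.$$

With $\gamma=(1+\varepsilon^8-\varepsilon^{10})^{1/2}$, identity (13) becomes

$$|C_4|=\gamma I_k\oplus\Big(I+\frac{FF^T}{1+\gamma}\Big). \tag{15}$$

Thus $|C_4|$ contains the submatrix $\omega UV^T$, where $\omega=\varepsilon^{10}/(1+\gamma)$.

*Step 3: the fixed-point equation.* By (13)–(15), each of the following matrices is obtained from $|C|$ by a linear map that does not depend on $\varepsilon$ or $t$:

$$R,\qquad\varepsilon\mathsf s(R)=\varepsilon^2R^{-1},\qquad\varepsilon\mathsf c(R),\qquad\varepsilon^3\mathsf s(R^{-1}),\qquad\varepsilon^3\mathsf c(R^{-1}),\qquad\omega UV^T.$$

The nonconstant parts of $C$ are expressed through these six matrices as follows.

- The blocks of $C_2-\frac\varepsilon2I$ are $\varepsilon$ times signed sums of the first three.
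- The blocks of $C_3-\frac{\varepsilon^3}2I$ are $\varepsilon$ times signed sums of the second, fourth and fifth.
- The lower block of $F$ is $\varepsilon$ times the fifth.
- By (5), $Y=Y_0+tY_1+\varepsilon(1+\gamma)\Lambda(\omega UV^T)$. This supplies $C_1$ and the upper block of $F$.

Therefore

$$C=G_0+tG_1+\mathcal L|C|,$$

where $G_0$, $G_1$ and $\mathcal L$ do not depend on $t$, and both $\|\mathcal L\|$ and $\|G_1\|_F$ are $O(\varepsilon)$. Every matrix in the range of $\mathcal L$ has the form

$$\begin{pmatrix}0&W^T\\W&0\end{pmatrix}\oplus\Xi\oplus(-\Xi)\oplus\Xi'\oplus(-\Xi')\oplus\begin{pmatrix}0&W'^T\\W'&0\end{pmatrix}.$$

Such a matrix is orthogonal to $|C|$, by (13) and the identity $|-C_i|=|C_i|$. Hence $\mathcal L^*|C|=0$.

*Step 4: conclusion.* Apply Lemma 4, and set $\mathcal H=2\Theta-\mathcal I$, $K=\Theta G_0$ and $K'=\Theta G_1$. Then $Z(t)=C_+$ with slack $C_-$, which gives the two rank statements.

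As $\varepsilon\to0$, we have $\mathcal H\to\mathcal I$ and $K'\to0$. Both $K$ and $C$ converge, the latter uniformly in $t$, to

$$C^0=I_k\oplus(-I_m)\oplus0_{8k}\oplus I_k\oplus(-I_{m+k}).$$

Since $\|C^0+I\|_F^2=16k$ and $\|C^0_+\|_F^2=2k$, all the norm bounds hold for small $\varepsilon$.

By (15), $(C_4)_+$ contains the constant block $\frac{1+\gamma}2I_k$ and the submatrix $\frac\omega2UV^T$. So $2\tau^{-2}(UV^T)_{h,h+k}-1$ equals $\ell(Z(t))$ for a linear functional $\ell$ that does not depend on $t$. The last claim now follows from (6). ∎
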